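# Spectral gap and steady state of one-dimensional random Kraus circuits at large local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random Kraus circuit repeats one random two-site channel on every bond of a chain and at every time step. Numerics suggest that its spectral gap survives the thermodynamic limit. We prove this, with high probability, for large but fixed local dimension $q$, and we determine the gap to leading order in $q$. For the two-body circuit of Sá, Ribeiro, Can and Prosen, with any fixed dissipation strength $p>0$ and number of decay channels $d\ge2$, the gap is $(2+o(1))\log q$, simultaneously on all sufficiently long rings. Its leading order is thus independent of the dissipation. More generally, we treat a Haar gate followed by arbitrary two-site noise, unital or not, of strength at least $q^{-1/25}$. For large $q$ we prove a size-independent gap and mixing in diamond norm in a time logarithmic in the length. If the noise is single-site or unital, and its Choi purity is not polynomially close to 0 or 1, the gap is $\log q+S+o(\log q)$, where $S$ is a one-site Rényi entropy of the noise output. The steady state has exponentially decaying correlations. For nonunital noise its spectrum has no Marchenko–Pastur limit as the length grows.

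## I. Introduction

Random quantum channels are minimal models of open chaotic dynamics [1,2]. Sá, Ribeiro, Can and Prosen [3] introduced random Kraus maps with a dissipation strength $p$ and $d$ decay channels. They found the gap of such a map to be $-\log R_+$, with $R_+^2=(1-p)^2+p^2/d$. To test the role of locality, they used one such map as the repeated gate of a brickwork circuit. From diagonalizations of six qubits, they concluded that the circuit resembles the nonlocal map and stays gapped in the thermodynamic limit.

This leaves two questions:

1. Does a typical Kraus circuit relax at a rate independent of its length, even for weak dissipation?
2. Are that rate and the steady state the ones suggested by the nonlocal map?

The first question is difficult for two reasons. The noise is nonunital, and nonunital noise can sustain error correction [4]. Even classical one-dimensional noisy automata can fail to be ergodic [5]. Moreover, there is only one random gate. A single sample has to work for all lengths and times, so no fresh randomness is available.

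The second question concerns anomalous relaxation, the persistence of a large gap at weak dissipation [6,7], which is related to many-body Ruelle–Pollicott resonances [8]. The closest analytical results are those of Yoshimura and Sá [9]. They extract the gap of a dissipative random phase model from ensemble averages at $q=\infty$. Refs. [10,11] explain the effect by operator spreading, microscopically for independent gates and phenomenologically for Floquet circuits. Ref. [12] studies Haar-doped Clifford circuits. For independently drawn gates, Mele et al. [13] proved that observables forget the input under any nonunitary single-qubit noise. None of these results controls the spectrum of a typical single-gate Haar circuit at finite $q$ and unbounded length.

We answer both questions for large local dimension $q$. The circuit of Ref. [3] with two-body dissipation is gapped and rapidly mixing. Its gap is $2\log q$ to leading order, which is unrelated to $R_+$, and its steady state is not of Wishart type. The dissipation may tend to zero as $q$ grows, but we do not take $p\to0$ at fixed $q$.

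The proof uses the known description of Haar averages by permutations and domain walls [14], with noise acting as a field [10,15]. The new ingredients are a bound on this expansion for a repeated gate with arbitrary noise, its conversion into a finite-size criterion, and a Gaussian limit for a trace along the light cone that yields the matching bound on the gap.

Section II defines the model. Sections III and IV treat the spectrum and the steady state, and Sec. V concludes. The Appendix proves the two moment estimates.

## II. Kraus Circuits with General Noise

Consider a ring of $L$ qudits of dimension $q$, with $L$ even. For $s\ge1$ and $y\equiv s \pmod 2$, the gate $(s,y)$ acts in layer $s$ on the sites $y,y+1$. Every gate is the same channel
$$\Phi(\rho)=\mathcal N(U\rho U^\dagger). \tag{1}$$
Here $\mathcal N$ is a fixed two-site channel and $U$ is a single Haar unitary of size $q^2$.

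Let $\mathcal E_t$ be the first $t$ layers and $\mathcal F=\mathcal E_2$ the Floquet map. It commutes with $\mathbb T^2$, where $\mathbb T$ translates one site to the right. The gap is $\Delta_L=-\log|\lambda_2(\mathcal F)|$, with eigenvalues ordered by modulus and counted with multiplicity.

The left input and right output of a gate are labelled $+$, and the other two legs $-$. Let $J$ be the normalized Choi state of $\mathcal N$, and let $\omega=\mathcal N(\mathbb 1/q^2)$, with marginals $\omega_\pm$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $S_2(\rho)=-\log\mathrm{Tr}\rho^2$. The noise enters through
$$R=\|J\|_2,\qquad S=\min\{S_2(\omega_+),S_2(\omega_-),\tfrac12S_2(\omega)\},\qquad \mu=q^{-1/2}e^{-S/2}. \tag{2}$$
We have $R=1$ exactly when $\mathcal N$ is unitary. Also $0\le S\le\log q$, so $q^{-1}\le\mu\le q^{-1/2}$.

The model KC2 of Ref. [3] has Kraus operators $\sqrt{1-p}\,U$ and $\sqrt p\,M_j$, where $M_1,\dots,M_d$ are the blocks of an independent Haar isometry. The family $(M_jU^\dagger)$ is independent of $U$, so KC2 has the form (1) with a random $\mathcal N$ independent of $U$.

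We write $\mathrm{tr}$ for the normalized trace, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\diamond$ for the diamond norm. The channel $D_x$ replaces site $x$ by the maximally mixed state, and $Q_x=1-D_x$. For a set $X$, the maps $D_X$ and $Q_X$ are the products over $X$. A *string* is a tensor product of Weyl (generalized Pauli) unitaries. Strings form an orthonormal basis with respect to $\mathrm{tr}$.

## III. Spectral Properties

### A. Results

**Theorem 1.** For every $\epsilon\in(0,1/10)$ there are $C$ and $q_0$ such that the following holds. Let $q\ge q_0$ and $q^{-1/25}\le\gamma\le1/2$, and let $\mathcal N$ be any channel with $R\le e^{-\gamma}$. Put
$$t_*=C\gamma^{-1}\log q,\qquad \eta=q^\epsilon\gamma^{-4}\mu\le q^{-1/5}.$$
With probability at least $1-q^{-\log q}$, for all even $L\ge t_*$ the circuit has a unique steady state $\rho_{\rm SS}$, and
$$\|\mathcal F^k-\rho_{\rm SS}\mathrm{Tr}(\cdot)\|_\diamond\le L\,\eta^{2k-t_*}\qquad\text{for all }k\ge0. \tag{3}$$
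In particular, $\Delta_L\ge(1-2\epsilon)\log q+S-8\log(1/\gamma)$.

**Theorem 2.** Let $q\to\infty$ along a sequence of channels $\mathcal N$ such that

- (a) $R\ge q^{-o(1)}$ and $1-R\ge q^{-o(1)}$;
- (b) $\min_\pm S_2(\omega_\pm)=S+o(\log q)$.

Put $\gamma=\min\{1/2,\log(1/R)\}$. For every $\epsilon>0$ there is $C=C(\epsilon)$ such that, with probability tending to one,
$$|\Delta_L-\log q-S|\le\epsilon\log q\qquad\text{for all even }L\ge C\gamma^{-1}\log q. \tag{4}$$

Condition (b) holds whenever $\omega$ is a product state. This includes all single-site noise and all unital noise.

**Corollary 1.** Consider KC2 with $2\le d\le q^{o(1)}$ and $q^{-o(1)}\le p\le1$. For every $\epsilon>0$ there is $C$ such that, with probability tending to one,
$$|\Delta_L-2\log q|\le\epsilon\log q\qquad\text{for all even }L\ge Cp^{-1}\log q.$$

*Proof.* We have
$$R^2=(1-p)^2+2p(1-p)\sum_j|\mathrm{tr}\,U^\dagger M_j|^2+p^2\sum_{i,j}|\mathrm{tr}\,M_i^\dagger M_j|^2.$$
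The first sum has mean $q^{-4}$. The second is at least $1/d$, and the second-order Haar formula bounds its mean by $1/d+q^{-4}$. With probability tending to one, therefore,
$$(d+1)^{-1}\le R_+^2\le R^2\le R_+^2+q^{-2}\le1-p/3.$$
Also $\omega\le dq^{-2}\mathbb 1$, so $S\ge\log(q/d)$. Condition on $\mathcal N$ and apply Theorem 2, in which $\gamma\ge p/6$. ∎

### B. Loss of memory in a finite window

Assume the hypotheses of Theorem 1. From now on $q$ is large in terms of $\epsilon$. Set
$$B=\lceil800/\epsilon\rceil,\quad g=\lceil2\gamma^{-1}\log q\rceil,\quad T_1=4\cdot2^{32B}g,\quad T=BT_1,\quad t_0=T+T_1.$$
With $f(y)=\min\{T,\,2T-|y|/2\}$, define two sets of gates,
$$\Lambda_1=\{1\le s\le f(y)\},\qquad \Lambda_2=\{1\le s\le f(y)+T_1\}\setminus\Lambda_1.$$
Both $\Lambda_1$ and $\Lambda_1\cup\Lambda_2$ contain the causal past of each of their gates. They act within the window $W=\{|x|\le4T+2T_1\}$, which has $w\le9T$ sites. Let $\mathcal A_1,\mathcal A_2$ be the channels on $W$ formed by $\Lambda_1,\Lambda_2$, and put
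$$E_i(P',P)=\mathrm{tr}[P'^\dagger\mathcal A_i(P)].$$

The *core* consists of the sites $|x|\le4T-2T_1$. Let $|P|$ count the core sites on which the string $P$ is nontrivial. At most $\binom wk q^{2k+16T_1}$ strings on $W$ have $|P|=k$. Finally, put
$$\theta=288(2wt_0)^2\mu=O_\epsilon(\gamma^{-4}\log^4q)\,\mu .$$
Since $\gamma\ge q^{-1/25}$, we have $q^{-1}\le\theta\le q^{-1/3}$.

The following estimate is proved in the Appendix. The $L^2$ norm is the root mean square over $U$.

**Proposition 1.** For all strings on $W$, with $P$ nontrivial at site 0 or site 1,
$$\|E_1(P',P)\|_{L^2}\le3\theta^{B|P|+T-T_1},\qquad \|E_2(P'',P')\|_{L^2}\le3\theta^{B|P'|-T_1}.$$

The first stage supplies the decay rate. The second suppresses large strings, which makes the sum over outputs affordable.

Every operator on $W$ and an ancilla can be written as $X=q^{-w}\sum_PP\otimes X_P$ with $\|X_P\|_1\le\|X\|_1$. Hence $\|\mathcal A\|_\diamond\le\sum_P\mathrm{tr}|\mathcal A(P)|$ for any map $\mathcal A$ on $W$. We also have
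$$\mathrm{tr}|\mathcal A_2(P')|\le\min\Big\{1,\sum_{P''}|E_2(P'',P')|\Big\}.$$
For $x\in\{0,1\}$, the Cauchy–Schwarz inequality now gives
$$\mathbb E\|\mathcal A_2\mathcal A_1Q_x\|_\diamond\le\sum_P3\theta^{B|P|+T-T_1}\ \sum_{P'}\min\{1,\,3q^{2w}\theta^{B|P'|-T_1}\}.$$
The first sum is at most $3\cdot2^wq^{18T_1}\theta^{t_0}$. Using $\min\{1,z\}\le z^{6/B}$, the second is at most $3\cdot2^wq^{17T_1+12w/B}$. Since $35T_1+12w/B\le\epsilon t_0/4$, their product is at most $(q^{-\epsilon/2}\eta)^{t_0}$.

By Markov's inequality, outside an event of probability $2q^{-\epsilon t_0/4}\le q^{-\log q}$,
$$\|\mathcal A_2\mathcal A_1Q_x\|_\diamond\le\kappa:=(q^{-\epsilon/4}\eta)^{t_0},\qquad x=0,1. \tag{5}$$
This is a single condition on $U$, and it does not involve $L$.

### C. Lower bound on the gap

Assume (5) and $L>3w$. The gates in any even translate of $\Lambda_1\cup\Lambda_2$ can be applied before all other gates of $\mathcal E_{t_0}$. The same holds for several disjoint translates. Channels have diamond norm one, so
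$$\|\mathcal E_{t_0}Q_{x_1}\cdots Q_{x_k}\|_\diamond\le\kappa^k \tag{6}$$
whenever the sites $x_i$ are at pairwise distance greater than $w$.

We iterate (6) in the manner of Dobrushin-type criteria and their quantum versions [16]. Let $I$ be the $2t_0$ sites in the forward light cone of $x$ at time $t_0$. Causality gives $D_I\mathcal E_{t_0}Q_x=0$, and
$$1-D_I=\sum_{y\in I}Q_yD_{\{y'\in I:\,y'<y\}}. \tag{7}$$
Thus $\kappa(t)=\max_x\|\mathcal E_tQ_x\|_\diamond$ satisfies $\kappa(t+t_0)\le2t_0\kappa\cdot\kappa(t)$. Since $\kappa(t)\le2$ and $2t_0\kappa\le\eta^{t_0}$,
$$\kappa(t)\le2\eta^{t-t_0}. \tag{8}$$

Applying (7) to the whole ring gives $\|\mathcal E_t(1-D_{\rm ring})\|_\diamond\le2L\eta^{t-t_0}$. Take any fixed state $\rho_{\rm SS}$ of $\mathcal F$, and put $\Pi=\rho_{\rm SS}\mathrm{Tr}(\cdot)$. Then
$$\mathcal F^k-\Pi=\mathcal F^k(1-D_{\rm ring})(1-\Pi)$$
has norm at most $4L\eta^{2k-t_0}$. Choosing $C$ so that $t_*>3w$ gives (3), and (3) implies uniqueness. This proves Theorem 1. ∎

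### D. Upper bound on the gap

Slow decay over a finite time need not imply a slow eigenvalue of a nonnormal map. We obtain an eigenvalue by showing that, at each momentum, the slow part of the map has rank bounded independently of $L$. The splitting resembles the operator truncation of Ref. [8].

Assume (5), and put $\xi=\eta^{t_0}$. On traceless operators, let $\mathcal K=(1-D_{\rm ring})\mathcal E_{t_0}^\dagger$. Its spectral radius is $e^{-\Delta_Lt_0/2}$. Decompose by support, $O_X=Q_XD_{X^c}O$, and use the norm
$$\|O\|_*=\sum_{X\neq\emptyset}3^{|X|}\|O_X\|.$$
Let $\mathcal P$ project onto supports of diameter at most $w$, and put $\mathcal K_0=(1-\mathcal P)\mathcal K$. We claim that
$$\|\mathcal P\mathcal K\|_*\le\xi,\qquad\|\mathcal K_0\|_*\le\xi^2. \tag{9}$$

To see this, let $O=O_X$, and let $k(X')$ be the largest number of sites of $X'$ at pairwise distance greater than $w$. By (6),
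$$\|(\mathcal KO)_{X'}\|\le2^{|X'|}\kappa^{k(X')}\|O\|.$$
Only subsets $X'$ of a light cone with at most $2t_0|X|$ sites occur. A set with $k(X')=k$ lies within distance $w$ of $k$ of its points. Such sets therefore contribute at most
$$\frac{(2t_0|X|\,7^{2w+1}\kappa)^k}{k!}\|O\|\le\frac{(\xi|X|)^k}{k!}\|O\|$$
to $\|\mathcal KO\|_*$. The sum over $k\ge k_0$ is at most $\xi^{k_0}3^{|X|}\|O\|$. Taking $k_0=1,2$ proves (9).

Now restrict to one of the $L/2$ eigenspaces of $\mathbb T^2$. There $\mathcal P$ has rank at most $r=2q^{2w+2}$. Put $\zeta=\max\{e^{-\Delta_Lt_0/2},2\xi^2\}$. In the disk $|z|<1/\zeta$, the function
$$F(z)=\frac{\det(1-z\mathcal K)}{\det(1-z\mathcal K_0)}=\det\big[1-z\mathcal P\mathcal K(1-z\mathcal K_0)^{-1}\big]$$
is analytic and has no zeros. By (9) it is bounded by $(2/\xi)^r$.

The $j$th Taylor coefficient of $\log F$ is $-\mathrm{Tr}(\mathcal K^j-\mathcal K_0^j)/j$. Since $\log F(0)=0$, Carathéodory's inequality bounds its modulus by $2\zeta^j\sup\log|F|$. Summing over the eigenspaces, we find for $t=jt_0$ that
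$$Z:=\frac2L\mathrm{Tr}\big[\mathbb T^t(\mathcal K^j-\mathcal K_0^j)\big]\quad\text{satisfies}\quad|Z|\le2jr\log(2/\xi)\,\zeta^j. \tag{10}$$

Assume the hypotheses of Theorem 2. After reflecting the ring if necessary, $S_2(\omega_-)=S+o(\log q)$. Let $J_{{\rm in},+}$ be the marginal of $J$ on the two-site input and the $+$ output. Put $a=\|J_{{\rm in},+}\|_2$ and $b=\|\omega_-\|_2$. The Appendix proves the following.

**Proposition 2.** Fix $\epsilon$ and $j$. For $L\ge10(w+t)$, the variable $Z$ is real and does not depend on $L$. As $q\to\infty$, we have $ab=\mu q^{-o(1)}$, and $Z/[\sqrt t\,(ab)^t]$ converges in law to a standard Gaussian.

Since $t\to\infty$, it follows that $|Z|\ge(ab)^t$ with probability tending to one. Take $j=\lceil20/\epsilon\rceil$. The prefactor in (10) is at most $q^{20t_0}\le q^{\epsilon t}$, so
$$\max\{e^{-\Delta_L/2},\,2\eta^2\}\ge\mu q^{-\epsilon-o(1)}$$
for all these $L$ at once. The term $2\eta^2\le\mu q^{-1/2+2\epsilon+o(1)}$ is too small to satisfy this inequality. Therefore
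$$\Delta_L\le\log q+S+(2\epsilon+o(1))\log q.$$
Together with Theorem 1 and $\log(1/\gamma)=o(\log q)$, this proves Theorem 2 after rescaling $\epsilon$. ∎

## IV. Steady-State Properties

Ref. [3] observed deviations of the circuit's steady-state spectrum from the Marchenko–Pastur law and attributed them to the small local dimension. On long rings the law fails at large $q$ as well.

**Corollary 2.** Fix $q$ and $\mathcal N$ as in Theorem 1, and a gate satisfying (5). Local expectations in $\rho_{\rm SS}$ converge as $L\to\infty$, and connected correlations decay exponentially with distance, uniformly in $L\ge t_*$. If $\mathcal N$ is nonunital, the empirical eigenvalue distribution of $q^L\rho_{\rm SS}$ converges to the point mass at zero, although its mean is one.

For $d\ge2$ and $p>0$, the gate of KC2 is almost surely nonunital.

*Proof.* Let $O$ act on $m$ sites and let $t\ge2$ be even. Then $\mathcal E_t^\dagger O$ acts on at most $2tm$ sites, and (7) and (8) give
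$$|\mathrm{Tr}\,\rho_{\rm SS}O-\mathrm{tr}\,\mathcal E_t^\dagger O|\le4tm\,\eta^{t-t_0}\|O\|.$$
The quantity $\mathrm{tr}\,\mathcal E_t^\dagger O$ is independent of $L$ for large $L$. It factorizes over observables more than $2t$ apart. The first two claims follow.

The channels $\mathbb T^2$ and $\mathbb T^{-1}\mathcal E_1$ commute with $\mathcal F$, so they fix $\rho_{\rm SS}$. Thus $\Phi$ maps the marginal on odd bonds to the marginal on even bonds. If $\Phi$ is nonunital, these marginals cannot both converge to $\mathbb 1/q^2$. Some traceless two-site observable therefore has a nonzero limiting expectation.

By clustering and Chebyshev's inequality, the average of its even translates concentrates at different values in $\rho_{\rm SS}$ and in $q^{-L}\mathbb 1$. Hence
$$\mathrm{tr}\min\{1,q^L\rho_{\rm SS}\}=1-\tfrac12\|\rho_{\rm SS}-q^{-L}\mathbb 1\|_1\to0.\qquad∎$$

## V. Conclusions

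At large local dimension, one typical noisy gate makes the whole chain gapped and rapidly mixing. For KC2, weak dissipation enters the waiting time in (3), which is of order $p^{-1}\log q$. It does not affect the leading order of the final decay rate. Locality thus changes both the gap and the steady-state spectrum from those of the nonlocal map.

Our threshold $q_0$ is very large, so qubit circuits remain open, as does the limit $p\to0$ at fixed $q$. The one-body model KC1 of Ref. [3] is not covered, because its dissipative branch does not contain a two-site Haar unitary.

## Appendix: Moments of Networks with a Repeated Gate

### 1. Weingarten expansion

A *network* is a set of $n$ gates in which some $\alpha$-outputs are wired to $\alpha$-inputs, for $\alpha=\pm$. We write $i+\alpha$ for the gate fed by the $\alpha$-output of $i$. Each free input carries a Weyl matrix divided by $q$. Each free output is traced against a unitary. Gate $i$ applies $U$ and then $\mathcal N_i$, which is $\mathcal N$ followed by $D$ on none, one or both outputs. The full contraction is a number $Y$. A *ray* is a maximal chain $i,i+\alpha,\dots$ in one direction, and it may be closed.

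The Weingarten formula [17] reads
$$\mathbb E\prod_iU_{u_iv_i}\overline U_{u'_iv'_i}=\sum_{\sigma,\tau\in S_n}\mathrm{Wg}(\sigma^{-1}\tau)\prod_i\delta_{u_i,u'_{\sigma(i)}}\delta_{v_i,v'_{\tau(i)}}.$$
It gives an expansion $\mathbb EY=\sum_{\sigma,\tau}Y(\sigma,\tau)$. Let $|\pi|$ be the transposition length of $\pi$. For $6n^{7/2}<q^4$, the estimate of Collins and Matsumoto [18] gives
$$q^{2n}|\mathrm{Wg}(\pi)|\le\frac{(4/q^2)^{|\pi|}}{1-6n^{7/2}/q^4},\qquad q^{2n}\mathrm{Wg}(\mathrm{id})\ge1. \tag{A1}$$
We always have $n\le q$, so the denominator is $1-o(1)$.

If $\tau(i)=i$, the term traces both inputs of gate $i$. It therefore vanishes if one of these inputs carries a traceless matrix or an inserted $Q$. When $Q$'s are inserted, we first discard these terms and only then expand $Q=1-D$.

For a state $\varrho_{Xx}$ with $x$ a single qudit, averaging over Weyl conjugations on $x$ gives $\varrho_{Xx}\le q\,\varrho_X\otimes\mathbb 1$. Consequently
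$$\|\varrho_{Xx}\|_2\le\sqrt q\,\|\varrho_X\|_2. \tag{A2}$$
Since $J_{\rm in}=\mathbb 1/q^2$, we obtain
$$\|J_{{\rm in},\pm}\|\le q^{-1},\qquad Rq^{-1/2}\le\|J_{{\rm in},\pm}\|_2\le q^{-1/2}. \tag{A3}$$

### 2. The cost of a break

Given $(\sigma,\tau)$, we call each of the following a *break*:

- a free input of $i$ with $\tau(i)\ne i$;
- a free output of $i$ with $\sigma(i)\ne i$;
- a wire from $i$ to $i+\alpha$, unless $\sigma(i)+\alpha$ exists and equals $\tau(i+\alpha)$;
- a gate with $\sigma(i)\ne\tau(i)$, counted once on each of its two rays.

Let $H$ be the total number of breaks.

**Lemma.** The modulus $|Y(\sigma,\tau)|$ is at most twice the product of $2/q$ for each gate with $\sigma(i)\neq\tau(i)$, $q^{-1/2}$ for each broken free input, and the following factor for each gate $i$.

| Broken outputs of $i$ | $\sigma(i)=i$ | $\sigma(i)\ne i$ |
|---|---|---|
| none | $1$ | $R$ |
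| only $\alpha$ | $\lVert\omega_\alpha\rVert_2$ | $\lVert J_{{\rm in},-\alpha}\rVert_2$ |
| both | $\lVert\omega\rVert_2$ | $1/q$ |

If $\sigma(i)\ne i$, only the $-$ output of $i$ is broken, and its $+$ output carries $D$, then its factor can be replaced by $(q^{-3/2}\|J_{{\rm in},+}\|_2)^{1/2}$.

*Proof.* Write a Stinespring isometry of $\mathcal N_i$ as $q\psi^i$. Here $\psi^i$ is a unit vector with four legs: the input, the two outputs and an environment. The factors $q$ from kets and bras supply the $q^{2n}$ in (A1). A permutation $\pi$ moves at most $2|\pi|$ points, so (A1) gives the factor 2 and the factors $2/q$.

A ket line leaving $i$ on an internal wire joins the bra line entering $\tau(i+\alpha)$. If that is a free input, the line passes through its matrix and continues along the cycle of $\tau$. Every input traversed in this way is broken and contributes a unitary times $1/q$. This leaves a spare factor $q^{-1/2}$ beyond the one claimed. The other free inputs form closed loops. A loop of length $k$ has modulus at most $q^{1-k}$, which is at most $q^{-k/2}$ when $k\ge2$.

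What remains is a contraction of the $\psi^i$ and $\overline{\psi^i}$, with unitaries on some lines. Merge $\psi^i$ with $\overline{\psi^{\sigma(i)}}$ along the set $X$ of all legs joining them. By Cauchy–Schwarz, the merged tensor has Hilbert–Schmidt norm at most
$$\big(\|\psi^i_X\|_2\,\|\psi^{\sigma(i)}_X\|_2\big)^{1/2}, \tag{A4}$$
where the subscripts denote reduced states. The merged tensors have no self-contractions. Their full contraction is therefore bounded by the product of their norms, again by Cauchy–Schwarz.

The set $X$ contains the input and the unbroken outputs. It contains the environment exactly when $\sigma(i)=i$. A broken output lies in $X$ only if its line passed through a free input. By (A2), removing such a leg from $X$ costs at most $\sqrt q$, which the spare factor pays for.

Now evaluate (A4), passing to the complement of $X$ when $\sigma(i)=i$. Applying $D$ only decreases the norms of marginals of $J$, so the table follows. In the last case of the lemma, $\psi^i_X=\mathbb 1/q^3$. ∎

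Along a ray, record for each gate first whether $\tau$ moves it and then whether $\sigma$ moves it, writing 1 for moved and 0 for fixed. Add a 0 at both ends of an open ray. Every change in this sequence is a break, and there are equally many ascents and descents.

Apart from the factors of 2, the lemma and (A3) assign a cost of at most $q^{-1/2}$ to each break, with one exception. A broken output of a $\sigma$-fixed gate costs at most $e^{-S/2}\ge q^{-1/2}$. Such a break is always an ascent, so at most half of the breaks on a ray are of this kind. A ray with $k$ breaks thus costs at most $(2\mu)^{k/2}$.

Let $A$ be the number of gates moved by $\sigma$. At least $A-H$ of them contribute the factor $R\le e^{-\gamma}$. As $\gamma\le1/2$,
$$|Y(\sigma,\tau)|\le2(6\mu)^{H/2}e^{-\gamma A}. \tag{A5}$$

Along a ray, each value of $\sigma$ or $\tau$ is determined by the preceding one unless there is a break. A break and its new value can be specified in at most $2n^2$ ways. If all rays are open, use the direction with fewer breaks. This gives
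$$\#\{(\sigma,\tau)\text{ with }H\text{ breaks}\}\le2(3n^2)^{H/2}. \tag{A6}$$

### 3. Proof of Proposition 1

*Roots.* Consider either $\Lambda_i$, with an input string that is nontrivial on $k$ core sites. If $k=0$, the claim follows from $|E_i|\le1$. Otherwise, label these sites $x_j$ in increasing order by consecutive integers including 0. For $\Lambda_1$, arrange that $x_0\in\{0,1\}$.

Call $x_j$ a *root* if $16g$ divides $j$. Give it the length $\ell_j=2^rg$, where $r\le32B$ is maximal such that $16\cdot2^rg$ divides $j$. For $\Lambda_1$, increase $\ell_0$ from $T_1/4$ to $T-g$. Distinct roots satisfy
$$|x_j-x_{j'}|\ge16\min\{\ell_j,\ell_{j'}\}. \tag{A7}$$
Before this increase, the total length is at least
$$\frac12\sum_{r=0}^{32B}2^rg\Big(\frac{k}{16\cdot2^rg}-1\Big)\ge Bk-\frac{T_1}4.$$
So $N=\sum_j\ell_j$ is at least the exponent required in Proposition 1. It suffices to prove $\|E_i\|_{L^2}\le3\theta^N$.

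The *cone* of $x_j$ consists of the gates reached in at most $\ell_j+g-2$ forward steps from the first gate of $\Lambda_i$ on that site. The boundaries of $\Lambda_i$ have slope at most $1/2$, and its thickness at core sites is at least $T_1$. Hence cones with $\ell_j\le T_1/4$ lie in $\Lambda_i$. The long cone lies under the flat top of $\Lambda_1$.

The cones are also disjoint. The first gates of two roots differ in time by at most $|x_j-x_{j'}|/2+2$. A common gate would thus force $|x_j-x_{j'}|\le8\min\{\ell_j,\ell_{j'}\}+6$, contradicting (A7).

*Marked paths.* Mark the first gate of each root. It has a traceless input. By trace preservation, $D_+D_-$ annihilates its output, so we may insert
$$1-D_+D_-=Q_++D_+Q_-$$
after it. In each term, mark the gate that receives the $Q$. Repeat until $\ell_j$ gates are marked. This writes $E_i$ as a sum of at most $2^N$ terms $Y'$, each with $N$ marked gates and at most $N$ inserted $Q$'s.

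All the maps preserve Hermiticity. Therefore $|Y'|^2$ is the value of two disjoint copies of the network, with adjoint boundary matrices in the second. Together they have at most $n=2wt_0$ gates. Only permutations $\tau$ that move all $2N$ marked gates contribute.

*Breaks and area.* If a marked gate receives its traceless input in direction $\alpha$, take the segment of $g$ gates that starts there and runs in direction $-\alpha$. A directed path never returns to a ray that it has left, and different cones are disjoint. Segments with the same direction are therefore disjoint.

Each segment starts with the entry 1. Either it contains a descent, or $\sigma$ moves all its gates. The second alternative holds for at most $2A/g$ segments. Hence
$$H/2\ge2N-2A/g.$$
Put $\nu=72n^2\mu=\theta/4$, so that $q^{-1}\le\nu\le1$. By the choice of $g$,
$$\nu^{H/2}e^{-\gamma A}\le\nu^{2N}\big(q^{2/g}e^{-\gamma}\big)^A\le\nu^{2N}.$$
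Expand the $Q$'s and apply (A5) and (A6). This gives
$$\mathbb E|Y'|^2\le2^{2N}\sum_{H\ge0}4\cdot2^{-H}\nu^{2N}=8(2\nu)^{2N}.$$
Summing the $L^2$ norms of the terms $Y'$ yields $\|E_i\|_{L^2}\le3\theta^N$. ∎

### 4. Proof of Proposition 2

The relation $ab=\mu q^{-o(1)}$ follows from (A3) and conditions (a) and (b). The variable $Z$ is real because all maps in (10) preserve Hermiticity. We now use the simplification of dynamics on the light cone, familiar from Ref. [19].

*Reduction to a cylinder.* Expanding each factor $1-\mathcal P$ gives
$$Z=\sum_{\emptyset\ne I\subset\{1,\dots,j\}}(-1)^{|I|+1}Z_I,$$
where $Z_I$ has $\mathcal P$ inserted at the positions in $I$. The coefficients sum to one.

Write the trace $Z_I$ as a sum over histories of nonidentity strings, starting at one of the projections $\mathcal P$. Supports grow by at most one site per layer on each side, so they do not wrap around the ring. A history must shift by $t$ sites in $t$ layers. Its left endpoint must therefore follow a $+$ ray throughout. There are $L/2$ equivalent choices of this ray, which cancels the factor $2/L$.

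Call that ray row 0, and number the $+$ rays to its right $1,\dots,w+t$. All histories are trivial outside these rows. Thus $Z_I$ is the value of a cylindrical network that does not depend on $L$:

- The rows are closed rays of length $t$, and every wire of row 0 carries $Q$.
- The $t$ *columns* are $-$ rays. They enter the last row with $\mathbb 1/q$ and are traced after row 0.
- The projections $\mathcal P$ insert $D$ on some outputs of rows numbered 2 or higher.

Fix $m$. A product $Z_{I_1}\cdots Z_{I_m}$ is a network on $m$ cylinders, with $n=q^{o(1)}$ gates. Only permutations $\tau$ that move every gate in row 0 contribute. Each column then has at least two breaks, so $H=2mt+h$ with $h\ge0$.

*Excess breaks.* Call a column *regular* if it has exactly two breaks and none of its gates has $\sigma(i)\ne\tau(i)$ or a broken $+$ output. At most $h$ columns are irregular.

In a regular column, the moved gates occupy rows $0,\dots,v-1$ for some $v\ge1$. The descent is at the free output and costs $a$. The ascent costs at most $b$, also when it is at the free input, because $b\ge q^{-1/2}$. By the lemma, the column contributes at most $abR^{v-1}$.

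If $u$ columns are irregular, their breaks and those on the rows cost at most $(2\mu)^{u+h/2}$. Since $u\le h$, $ab=\mu q^{-o(1)}$ and $\mu\le q^{-1/2}$, each term is at most
$$2(ab)^{mt}q^{-h/5}.$$

In the expansion of the $Q$'s, choosing $D$ after a gate in a regular column gains a further factor $(q^{-3/2}/a)^{1/2}\le q^{-1/3}$. The whole expansion therefore costs at most $2^h(1+q^{-1/3})^{mt}$.

A pair $(\sigma,\tau)$ is determined by the breaks, with their new values, on one fixed column of each cylinder and on the rows. There are at most $2m+h$ such breaks, hence at most $(3n^2)^{2m+h}$ pairs. It follows that the terms with $h\ge1$ sum to $o((ab)^{mt})$. The same holds for the terms with $h=0$ and a $D$ in row 0.

*Leading terms.* If $h=0$, then $\sigma=\tau$, and this permutation commutes with the rotation of the cylinders. There are $q^{o(1)}$ such terms, and in each of them the moved gates form whole rows. Moving any row other than row 0 costs $R^t\le q^{-2}$, which is negligible.

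In the remaining terms, every gate outside row 0 traces its inputs and emits a normalized state. Row 1 supplies $\omega_-$ to each gate of row 0. The contraction equals
$$q^{2n}\mathrm{Wg}(\mathrm{id})\prod_c\mathrm{Tr}\,\omega_-^{|c|}\ \mathrm{Tr}\,J_{{\rm in},+}^{|c|},$$
where $c$ runs over the nontrivial cycles of $\sigma$. This does not depend on $I_1,\dots,I_m$. A 2-cycle contributes $(ab)^2$. By (A3), a longer cycle contributes at most $(ab)^{|c|}q^{-1/3}$. Only involutions survive.

Such an involution pairs some cylinders, with $t$ possible relative shifts for each pair, and rotates each unpaired row by half a turn. The number of these involutions is $\mathbb E(1+\sqrt t\,G)^m$, where $G$ is a standard Gaussian. Summing over $I_1,\dots,I_m$ and using $t\to\infty$, we conclude that
$$\mathbb E\left[\frac{Z}{\sqrt t\,(ab)^t}\right]^m\longrightarrow\mathbb EG^m .$$
The method of moments completes the proof. ∎

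## References

[1] W. Bruzda, V. Cappellini, H.-J. Sommers, and K. Życzkowski, Phys. Lett. A **373**, 320 (2009).

[2] L. Sá, P. Ribeiro, and S. Denisov, arXiv:2605.21628.

[3] L. Sá, P. Ribeiro, T. Can, and T. Prosen, *Spectral transitions and universal steady states in random Kraus maps and circuits*, arXiv:2007.04326.

[4] M. Ben-Or, D. Gottesman, and A. Hassidim, arXiv:1301.1995.

[5] P. Gács, J. Stat. Phys. **103**, 45 (2001).

[6] A. M. García-García, L. Sá, J. J. M. Verbaarschot, and J. P. Zheng, Phys. Rev. D **107**, 106006 (2023).

[7] T. Mori, Phys. Rev. B **109**, 064311 (2024).

[8] T. Prosen, J. Phys. A **35**, L737 (2002).

[9] T. Yoshimura and L. Sá, arXiv:2312.00649 and arXiv:2501.06183.

[10] J. A. Jacoby, D. A. Huse, and S. Gopalakrishnan, arXiv:2409.17238.

[11] C. Zhang, L. Nie, and C. von Keyserlingk, arXiv:2409.17251.

[12] H. E. Kim, A. D. Kim, and J. Y. Lee, arXiv:2602.03234.

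[13] A. A. Mele, A. Angrisani, S. Ghosh, S. Khatri, J. Eisert, D. Stilck França, and Y. Quek, arXiv:2403.13927.

[14] T. Zhou and A. Nahum, Phys. Rev. B **99**, 174205 (2019); A. Chan, A. De Luca, and J. T. Chalker, Phys. Rev. X **8**, 041019 (2018).

[15] Z. Li, S. Sang, and T. H. Hsieh, arXiv:2203.16555.

[16] R. L. Dobrushin, Theory Probab. Appl. **15**, 458 (1970); G. De Palma, M. Marvian, D. Trevisan, and S. Lloyd, IEEE Trans. Inf. Theory **67**, 6627 (2021).

[17] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[18] B. Collins and S. Matsumoto, *Weingarten calculus via orthogonality relations: new applications*, ALEA **14**, 631 (2017).

[19] B. Bertini, P. Kos, and T. Prosen, Phys. Rev. Lett. **123**, 210601 (2019).
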